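\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\RM}{\mathrm{RM}}
\newcommand{\Rej}{\mathrm{Rej}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Lip}{\mathrm{Lip}}

\begin{document}

\title{On an Exponential Gap between Transportation and Gaussian Concentration for Vector-Valued Lipschitz Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under a transportation cost inequality, real Lipschitz functions concentrate as they do under a Gaussian measure. We show that for vector-valued functions this can fail by an exponential margin. For every large $k$ we construct a norm on $\R^k$ in which every $1$-Lipschitz function of a standard Gaussian vector has mean deviation $O(\sqrt{\log k})$. In the same norm, we construct a measure that satisfies Talagrand's quadratic transportation cost inequality with the Gaussian constant, yet gives almost no mass to any ball of radius $\exp(c\sqrt{\log k})$. Hence no power of the Dvoretzky dimension can replace the ambient dimension in vector-valued bounds of Bobkov--G\"otze type. The construction uses graphs of large girth built from Reed--Muller codes.
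\end{abstract}

\section{Introduction}

An estimator with many components is judged by a norm of its error, and the application dictates the norm. Suppose that the estimator is a Lipschitz function $f(X)$ of data $X\sim\nu$, with values in a normed space $\Y$ of dimension $k$. For $k=1$, the transportation method of Marton \cite{m96} and Bobkov and G\"otze \cite{bg99} shows that all such functions obey the Gaussian bound exactly when $\nu$ satisfies a transportation cost inequality. Katselis, Xie, Beck and Srikant \cite{kxbs21} carried the method over to the $\ell_p$-norms on $\R^k$. Their bounds depend on $k$, and they observed that the quality of the result varies with the norm. This raises the question of which quantity should take the place of $k$ for a given norm. In Gromov's language, it is the question of the observable diameter with screen $\Y$ \cite{g07,f07}.

For Gaussian data the answer is classical. By the Maurey--Pisier inequality \cite{p86}, it is the \emph{Dvoretzky dimension} of $\Y$, the largest dimension of a subspace that is $2$-isomorphic to a Euclidean space. There are good reasons to expect the same answer under a transportation cost inequality. It is correct for every $\ell_p$-norm. The Dvoretzky dimension also controls bounded-difference functions of independent variables in every norm, by the work of Ivanisvili, van Handel and Volberg \cite{ivv20}. The closest earlier result is due to Rudelson and Vershynin \cite{rv02}, who treated the top of the range. They proved that if a space as concentrated as the $k$-dimensional sphere embeds into a $k$-dimensional normed space, then that normed space has a Euclidean subspace of dimension proportional to $k$.

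In this paper we show that the Gaussian answer is wrong in general, and that no polynomial correction repairs it. We construct a space whose Dvoretzky dimension has the least possible order, $\log k$, and in which the deviation allowed by a transportation cost inequality is exponential in the Gaussian deviation. This holds even for Talagrand's quadratic inequality \cite{t96}, so that all powers of the measure have dimension-free Gaussian concentration.

The measure lives on a graph with girth larger than $g$ and spectral gap at least $c/g$. The gap makes real functions concentrate. The girth makes the graph locally a tree, and we show that a Gaussian vector can detect only polynomially many edges of a tree. The main difficulty is to realize the graph, up to scale $g$, in low dimension. The $\mathbb{Z}_2$-homology covers of Arzhantseva, Guentner and \v{S}pakula \cite{ags12} and Ostrovskii \cite{o12} have large girth and embed into $\ell_1$. However, their size is doubly exponential in the girth, which is too large to give any gap by our argument. We replace the homology group by a much smaller quotient defined by low-degree polynomials, and obtain dimension $g^{O(\log g)}$. The idea of shortening a cube by means of Reed--Muller testing comes from the short code of Barak et al.\ \cite{bghmrs15}; see also \cite{gvz14}. Here it has to be made compatible with a covering of graphs, and the spectral gap of the cover needs a separate argument.

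We close with an example on contracting Markov chains, the setting of \cite{kxbs21}, in which every argument based only on the transportation constant loses more than any power of $\log k$ in sample complexity.

\section{Preliminaries and Main Result}

Throughout, $c,C,C',\ldots$ denote positive absolute constants. Let $(\X,d)$ be a Polish space. We write $W_p$ for the $L^p$ Wasserstein distance and $D(\mu\|\nu)$ for relative entropy. For $p\in\{1,2\}$, a probability measure $\nu$ on $\X$ satisfies $\mathrm{T}_p(\sigma^2)$ if
\[
W_p(\mu,\nu)\le\sqrt{2\sigma^2D(\mu\|\nu)}\qquad\text{for all }\mu .
\]
Clearly $\mathrm{T}_2(\sigma^2)$ implies $\mathrm{T}_1(\sigma^2)$. The standard Gaussian measure satisfies $\mathrm{T}_2(1)$, and $\mathrm{T}_2(\sigma^2)$ is preserved by $\ell_2$-products \cite{t96}.

Let $\Y=(\R^k,\|\cdot\|)$, with dual norm $\|\cdot\|_*$. Define
\[
\kappa_p(\Y)=\sup E\|f(X)-Ef(X)\|,
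\]
where the supremum is over all $(\X,d,\nu)$ satisfying $\mathrm{T}_p(1)$, with $X\sim\nu$, and all $1$-Lipschitz $f:\X\to\Y$. Under $\mathrm{T}_p(\sigma^2)$, the Bobkov--G\"otze theorem applied to the real function $\|f-Ef\|$ gives
\begin{equation}\label{eq:tail}
P\big(\|f(X)-Ef(X)\|>\sigma\|f\|_{\Lip}(\kappa_p(\Y)+t)\big)\le e^{-t^2/2},\qquad t>0 .
\end{equation}
Thus $\kappa_p(\Y)$ is the entire cost of passing from real to vector values. The main theorem of \cite{kxbs21} gives $\kappa_1(\ell_2^k)\le C\sqrt k$.

Call a centered Gaussian vector $G$ in $\Y$ \emph{admissible} if $E\langle\zeta,G\rangle^2\le\|\zeta\|_*^2$ for all $\zeta$. Equivalently, $G$ is a linear $1$-Lipschitz image of a standard Gaussian vector. Set
\[
\gamma(\Y)=\sup\{E\|G\|: G\text{ admissible}\},
\]
so that $\gamma(\Y)\le\kappa_2(\Y)\le\kappa_1(\Y)$. It is classical that $\gamma(\Y)^2$ is equivalent to the Dvoretzky dimension and that $\gamma(\Y)\ge c\sqrt{\log 2k}$ \cite{ms86,p86}. The Maurey--Pisier inequality gives
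\[
E\|f(Z)-Ef(Z)\|\le\tfrac{\pi}{2}\gamma(\Y)\|f\|_{\Lip}
\]
for every Lipschitz function $f$ of a standard Gaussian vector $Z$ of any dimension.

\begin{theorem}\label{thm:main}
Let $k$ be sufficiently large and put $R=2^{\frac19\sqrt{\log_2k}}$. There exist a normed space $\Y=(\R^k,\|\cdot\|)$ and a compactly supported probability measure $\nu$ on $\Y$ such that:
\begin{enumerate}
\item[(a)] $\gamma(\Y)\le\sqrt{2\log k}+1$;
\item[(b)] $W_2(\mu,\nu)\le\sqrt{2D(\mu\|\nu)}$ for all $\mu$, where $W_2$ is taken with respect to $\|\cdot\|$;
\item[(c)] $\nu\{y:\|y-a\|\le R\}\le e^{-R^2}$ for every $a\in\R^k$.
\end{enumerate}
In particular, $\kappa_1(\Y)\ge\kappa_2(\Y)\ge R/2\ge e^{c\gamma(\Y)}$.
\end{theorem}

The bound in (a) agrees with the value for $\ell_\infty^k$, including the leading constant. Note that $\kappa_1(\ell_\infty^k)\le\sqrt{2\log 2k}$ by the usual bound for a maximum of sub-Gaussian variables, whereas $R$ exceeds every power of $\log k$. The last assertion of the theorem follows from (a)--(c) by taking $f$ to be the identity.

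\section{Proof of Theorem \ref{thm:main} and Additional Results}

The proof rests on the following family of graphs. We identify a graph with its vertex set and write $d$ for the graph distance.

\begin{lemma}\label{lem:graph}
There are absolute constants $c_0,C_0>0$ with the following property. For every sufficiently large integer $r$, with $g=2^{r-1}$, there is a connected $4$-regular graph $\cG$ of girth larger than $g$, whose number of vertices $N$ satisfies
\[
N\ge 2^{8g}-1,\qquad \log_2N\le 3\cdot2^{r(r+2)},
\]
and for which the following hold.
\begin{enumerate}
\item[(i)] There is a random function $\chi:\cG\to\{-1,1\}$ such that $\phi(x,y)=E[\chi(x)\chi(y)]$ satisfies
\[
\phi(x,y)=(1-1/g)^{d(x,y)}\ \text{ if }d(x,y)\le g,\qquad |\phi(x,y)|\le1-c_0\ \text{ if }d(x,y)>g .
\]
\item[(ii)] Every $U:\cG\to\R$ satisfies $\Var(U)\le C_0\,g\,E(U(x)-U(y))^2$. The variance is for a uniform vertex, and the expectation is for a uniform edge $xy$.
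\end{enumerate}
\end{lemma}

We use two published theorems to prove the lemma. The first is the case of $\mathrm{SL}_2$ in characteristic two of a theorem of Breuillard, Green, Guralnick and Tao, written as a Poincar\'e inequality.

\begin{theorem}[{\cite[Theorem 1.2]{bggt15}}]\label{thm:bggt}
Let $Q$ be a power of two, and let $A_1,A_2$ be independent uniform elements of $\Gamma=\mathrm{SL}_2(\F_Q)$. With probability tending to one as $Q\to\infty$, every $u:\Gamma\to\R$ satisfies $\Var(u)\le C_1\sum_{i=1}^2E_A(u(A_iA)-u(A))^2$, where $A$ is uniform and $C_1$ is absolute.
\end{theorem}

For the second, let $\RM(j)$ be the space of polynomial functions $\F_2^s\to\F_2$ of degree at most $j$, and let $\Delta$ be the normalized Hamming distance between functions. We recall two standard facts. Distinct elements of $\RM(j)$ are at distance at least $2^{-j}$. The orthogonal complement of $\RM(j)$ for the pairing $\sum_v\varphi(v)q(v)$ is $\RM(s-j-1)$. For $\varphi:\F_2^s\to\F_2$ put
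\[
\Rej_j(\varphi)=P\Big(\sum_{v\in H}\varphi(v)=1\Big),
\]
where $H$ is a uniform affine subspace of dimension $j+1$. The following is due to Bhattacharyya, Kopparty, Schoenebeck, Sudan and Zuckerman.

\begin{theorem}[{\cite[Theorem 1]{bkssz10}}]\label{thm:rm}
There is an absolute constant $\epsilon_1>0$ such that, for all $j<s$ and all $\varphi$,
\[
\Rej_j(\varphi)\ge\min\{2^j\Delta(\varphi,\RM(j)),\ \epsilon_1\}.
\]
\end{theorem}

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:graph}, Step 1: the base graph.}
Let $Q=16^g$, $\Gamma=\mathrm{SL}_2(\F_Q)$ and $s=8g=2^{r+2}$. Identify $\F_Q^2$ with $\F_2^s$ as a vector space over $\F_2$, and let $V=\F_Q^2\setminus\{0\}$. The group $\Gamma$ acts transitively on $V$ by $\F_2$-linear maps. Given $A_1,A_2\in\Gamma$, let $\cB$ be the $4$-regular multigraph on $V$ with an edge $(i,v)$ joining $v$ to $A_iv$ for each $i\in\{1,2\}$ and $v\in V$. We claim that $A_1,A_2$ can be chosen with two properties.
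\begin{enumerate}
\item[(B1)] The successive vertices of any non-backtracking walk of length at most $g$ in $\cB$ are linearly independent over $\F_2$. In particular, $\cB$ has girth larger than $g$.
\item[(B2)] Let $\Gamma$ act on a finite set carrying the uniform measure, let $u$ be a real function on that set, and let $\bar u=E_A[u\circ A]$. Then $E(u-\bar u)^2\le C_1\sum_iE(u\circ A_i-u)^2$. In particular, $\cB$ is connected.
\end{enumerate}
Choose $A_1,A_2$ at random. Property (B2) holds with probability $1-o(1)$: apply Theorem \ref{thm:bggt} to $A\mapsto u(Az)$ and average over $z$.

For (B1), take a reduced word $B_g\cdots B_1$ in the letters $A_1^{\pm1},A_2^{\pm1}$, and let $M_j=B_j\cdots B_1$, with $M_0$ the identity. It suffices to have
\begin{equation}\label{eq:det}
\det\Big(\sum_{j\in I}M_j\Big)\neq0
\end{equation}
for every such word and every nonempty $I\subseteq\{0,\dots,g\}$. There are at most $3\cdot6^g$ such conditions. We treat them by counting zeros of polynomials, as is done for girth in \cite{ghssv09}. Write
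\[
A_i=\begin{pmatrix}a_i&b_i\\c_i&(1+b_ic_i)/a_i\end{pmatrix},
\]
which is possible outside an event of probability at most $2/Q$. The determinant in (\ref{eq:det}), multiplied by $(a_1a_2)^{2g}$, is a polynomial over $\F_2$ of degree at most $6g$ in the six parameters. If it is not the zero polynomial, the Schwartz--Zippel lemma shows that it vanishes with probability at most $6g/(Q-1)$. A union bound then proves (B1) with probability $1-o(1)$.

To see that the polynomial is nonzero, we evaluate it in a quaternion division algebra. Let $\mathbb{K}=\F_2(\tau,\lambda)$ be the field of rational functions in two variables. Let $u\mapsto u^*$ be the involution that fixes $\tau$ and sends $\lambda$ to $\lambda^{-1}$. The matrices
\[
\begin{pmatrix}u&w\\ \tau w^*&u^*\end{pmatrix},\qquad u,w\in\mathbb{K},
\]
form a ring $\mathcal D$. Every nonzero element of $\mathcal D$ has nonzero determinant $uu^*+\tau ww^*$. Indeed, when they are nonzero, the first term has even $\tau$-adic valuation and the second has odd valuation. Take
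\[
A_1=\begin{pmatrix}\lambda&0\\0&\lambda^{-1}\end{pmatrix},\qquad S=\begin{pmatrix}1&1\\\tau&1\end{pmatrix},\qquad A_2=SA_1S^{-1}.
\]
Since $S^{-1}=S/(1+\tau)$, all four letters lie in $\mathcal D$. They have determinant one, and $A_1,A_2$ have nonzero upper left entries.

Each letter has the form $\lambda\Pi+\lambda^{-1}\Pi'$, where $\Pi,\Pi'$ are rank-one projections over $\F_2(\tau)$. For two consecutive letters of a reduced word, the product of the corresponding projections $\Pi$ is nonzero: either the letters are equal, or this follows because $S$ and $S^{-1}$ have no zero entry. A product of rank-one matrices is nonzero when all consecutive products are nonzero. Hence $M_j$ is a Laurent polynomial in $\lambda$ of top degree exactly $j$. Therefore $\sum_{j\in I}M_j$ is a nonzero element of $\mathcal D$, and its determinant is nonzero. This proves the claim, and we fix $A_1,A_2\in\Gamma$ satisfying (B1) and (B2).

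\medskip
\noindent\textbf{Step 2: the cover.}
Let $\cP=\{q\in\RM(r):q(0)=0\}$, and let $\mathcal W$ be the dual space of $\cP\times\cP$ over $\F_2$. To the edge $e=(i,v)$ of $\cB$ attach the element $\beta(e)\in\mathcal W$ given by
\[
\beta(e)(p_1,p_2)=p_i(v).
\]
On $V\times\mathcal W$, join $(v,h)$ to $T_i(v,h)=(A_iv,\,h+\beta(i,v))$ for $i=1,2$. This graph covers $\cB$. Let $\cG$ be one of its connected components. Then $\cG$ also covers $\cB$, so it is $4$-regular, has girth larger than $g$, and has at least $2^{8g}-1$ vertices. Since $\dim\cP\le s^r$, we have $\log_2N\le s+2s^r\le3\cdot2^{r(r+2)}$.

\medskip
\noindent\textbf{Step 3: proof of (i).}
Let $p_1,p_2\in\cP$ be independent, each a product of $r$ independent uniform linear forms on $\F_2^s$. Set $\chi(v,h)=(-1)^{h(p_1,p_2)}$. Fix $x=(v,h)$ and $y=(v',h')$ in $\cG$.

Suppose that $d(x,y)\le g$. A geodesic from $x$ to $y$ projects to a non-backtracking walk in $\cB$, and $h+h'$ is the sum of $\beta(e)$ over the edges of this walk. By (B1), the bits $\beta(e)(p_1,p_2)$ are independent, and each equals one with probability $2^{-r}$. Hence $\phi(x,y)=(1-2^{1-r})^{d(x,y)}$, as required.

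Now let $c_0=\min\{\epsilon_1,1/8\}$ and suppose that $|\phi(x,y)|>1-c_0$. We show that $d(x,y)\le g$. Choose $\varphi_1,\varphi_2:\F_2^s\to\F_2$ such that
\[
(h+h')(q_1,q_2)=\sum_{i=1}^2\sum_w\varphi_i(w)q_i(w)\qquad\text{for all }q_1,q_2\in\cP .
\]
Then $\phi(x,y)=(1-2\rho_1)(1-2\rho_2)$, where $\rho_i=P(\sum_w\varphi_i(w)p_i(w)=1)$. Replacing the last factor of $p_i$ by $\ell$, $\ell'$ and $\ell+\ell'$, for independent uniform forms $\ell,\ell'$, gives three polynomials with the same law and sum zero. Thus $\rho_i\le2/3$, and our assumption forces $\rho_i<c_0/2$.

The factors of $p_i$ are linearly independent with probability at least $1-2^{r-s}$. Given this event, $p_i$ is the indicator of a uniform affine subspace of dimension $s-r$ that avoids the origin. An unrestricted uniform affine subspace of this dimension contains the origin with probability $2^{-r}$. For large $r$ it follows that
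\[
\Rej_{s-r-1}(\varphi_i)\le\rho_i+2^{r-s}+2^{-r}<c_0 .
\]
By Theorem \ref{thm:rm}, $\varphi_i$ differs from an element of $\RM(s-r-1)$ at no more than $2^{r+1}c_0\le g/2$ points. Elements of $\RM(s-r-1)$ are orthogonal to $\cP$, and the origin contributes nothing to the pairing. So there is a set $Z$ of at most $g$ edges of $\cB$ with
\begin{equation}\label{eq:Z}
h+h'=\sum_{e\in Z}\beta(e).
\end{equation}

We next show that $Z$ is a path from $v$ to $v'$. For $q\in\cP$, the pair $\partial q=(q\circ A_1+q,\ q\circ A_2+q)$ lies in $\cP\times\cP$, because $A_1,A_2$ are linear. Moreover, $\beta(e)(\partial q)$ is the sum of $q$ over the two endpoints of $e$. Summing along any path from $x$ to $y$ in $\cG$ gives $(h+h')(\partial q)=q(v)+q(v')$.

Let $O$ be the symmetric difference of $\{v\}$, $\{v'\}$ and the set of vertices of odd degree in $Z$. By (\ref{eq:Z}), $\sum_{w\in O}q(w)=0$ for all $q\in\cP$. As $|O|$ is even, the indicator of $O$ is orthogonal to all of $\RM(r)$, and so belongs to $\RM(s-r-1)$. A nonzero element of that space is nonzero at $2^{r+1}=4g$ points or more, while $|O|\le2g+2$. Hence $O$ is empty.

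By the girth bound, $Z$ is a forest. Its leaves lie in $\{v,v'\}$, so it is a path from $v$ to $v'$, empty if $v=v'$. By (\ref{eq:Z}), the lift of this path that starts at $x$ ends at $y$. Thus $d(x,y)\le g$.

\medskip
\noindent\textbf{Step 4: proof of (ii).}
On functions $U:V\times\mathcal W\to\R$ consider the quadratic form $\cE(U)=\sum_iE(U\circ T_i-U)^2$. It suffices to show that $\cE$ has no eigenvalue in $(0,\varepsilon)$, where $\varepsilon=c/g$ and $c$ is a small absolute constant. Expanding $U(v,h)=\sum_{p\in\cP\times\cP}u_p(v)(-1)^{h(p)}$ gives
\[
\cE(U)=\sum_p\cE_p(u_p),\qquad \cE_p(u)=\sum_{i=1}^2E_v\big((-1)^{p_i(v)}u(A_iv)-u(v)\big)^2 .
\]
Call $p$ a \emph{coboundary} if there is $\omega:V\to\F_2$ with $p_i(v)=\omega(A_iv)+\omega(v)$ for all $i$ and $v$. In that case, multiplication by $(-1)^\omega$ carries $\cE_p$ to $\cE_0$, whose nonzero eigenvalues are at least $1/C_1$ by (B2). So we only need to prove that $p$ is a coboundary whenever $\cE_p(u)\le\varepsilon$ for some $u$ with $Eu^2=1$.

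Write $u=(-1)^\varphi|u|$ with $\varphi:V\to\F_2$, and let $b=E|u|$. Since $\cE_0(|u|)\le\cE_p(u)$, property (B2) gives $1-b^2=E(|u|-b)^2\le C_1\varepsilon\le1/2$. Using $\cE_p(w)\le8Ew^2$ for $w=u-b(-1)^\varphi$, we get
\[
b^2\,\cE_p\big((-1)^\varphi\big)\le2\varepsilon+16C_1\varepsilon .
\]
Set $\varphi(0)=0$ and $\varphi_A=\varphi\circ A+\varphi$ for $A\in\Gamma$. The last inequality implies
\begin{equation}\label{eq:close}
\Delta(\varphi_{A_i},p_i)\le C\varepsilon,\qquad i=1,2 .
\end{equation}

We now pass from the two generators to the whole group. On affine subspaces $H$ of dimension $r+1$, define $\psi(H)=(-1)^{\sum_{v\in H}\varphi(v)}$. Then
\[
\Rej_r(\varphi_A)=\tfrac14E\big(\psi(AH)-\psi(H)\big)^2\le E(\psi-\bar\psi)^2 .
\]
A polynomial of degree at most $r$ sums to zero on every such $H$, so (\ref{eq:close}) and a union bound give $\Rej_r(\varphi_{A_i})\le2^{r+1}C\varepsilon$. Applying (B2) to the action of $\Gamma$ on these subspaces, we obtain
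\[
\Rej_r(\varphi_A)\le C'2^r\varepsilon\qquad\text{for all }A\in\Gamma,
\]
where we may assume $C'\ge C$. Since $2^r\varepsilon=2c$, we can choose $c$ so that the right side is less than $\min\{\epsilon_1,1/4\}$. By Theorem \ref{thm:rm}, for each $A$ there is $q_A\in\RM(r)$ with
\[
\Delta(\varphi_A,q_A)<2^{-r}/4 .
\]
We have $\varphi_{AB}=\varphi_A\circ B+\varphi_B$, and distinct elements of $\RM(r)$ are at distance at least $2^{-r}$. Hence the following identities hold exactly:
\begin{equation}\label{eq:cocycle}
q_{A_i}=p_i,\qquad q_{AB}=q_A\circ B+q_B\quad(A,B\in\Gamma).
\end{equation}

By averaging, there is $v_0\in V$ such that $q_A(v_0)=\varphi_A(v_0)$ for more than half of the elements $A\in\Gamma$. Suppose that $Bv_0=v_0$. Choose $A$ such that both $A$ and $AB$ are among these elements. Then (\ref{eq:cocycle}) gives
\[
q_B(v_0)=q_{AB}(v_0)+q_A(v_0)=\varphi(ABv_0)+\varphi(Av_0)=0 .
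\]
By (\ref{eq:cocycle}) again, $\omega(Av_0)=q_A(v_0)$ is a well-defined function on $V$, and
\[
\omega(A_iAv_0)+\omega(Av_0)=q_{A_i}(Av_0)=p_i(Av_0).
\]
So $p$ is a coboundary. This completes the proof of Lemma \ref{lem:graph}. \hfill$\square$

\medskip
\noindent\textbf{Construction of the norm.}
Given a large $k$, apply Lemma \ref{lem:graph} with $r=\lfloor\frac12\sqrt{\log_2k}\rfloor-2$. Then
\begin{equation}\label{eq:params}
\log_2N\le k^{1/4},\qquad 2^{\frac12\sqrt{\log_2k}-4}\le g\le2^{\frac12\sqrt{\log_2k}} .
\end{equation}
Let $\eta=k^{-1/3}$, and choose an integer $J\le C\log k$ such that $(1-c_0)^J\le\eta/4$ and $e^{-J/4}\le\eta/4$. Put
\[
\theta=(1-1/g)^J,\qquad L=\frac1{1-\theta},\qquad\text{so that}\qquad\theta^{g/4}\le\frac\eta4,\qquad\frac gJ\le L\le g .
\]
A product of $J$ independent copies of $\chi$ has correlation function $\phi^J$, and $|\phi(x,y)^J-\theta^{d(x,y)}|\le\eta/2$ for all $x,y$. Take $k$ independent such products, and let $z_x\in\{-1,1\}^k$ be the vector of their values at $x$. By Hoeffding's inequality, outside an event of probability at most $2N^2e^{-k\eta^2/8}<1$, the unit vectors $w_x=z_x/\sqrt k$ satisfy
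\begin{equation}\label{eq:gram}
\big|\langle w_x,w_y\rangle-\theta^{d(x,y)}\big|\le\eta\qquad\text{for all }x,y\in\cG .
\end{equation}
Fix such vectors, and let $\Y$ be $\R^k$ with the norm
\begin{equation}\label{eq:norm}
\|a\|=\max\Big\{\|a\|_\infty,\ \frac Lk\max_{x\in\cG}|\langle z_x,a\rangle|\Big\}.
\end{equation}
Clearly $\|z_x\|=L$. From (\ref{eq:gram}) and $L\eta\to0$ we obtain
\begin{align}
\|z_x-z_y\|&\le\max\{2,\ L(1-\theta+2\eta)\}=2&&\text{if }d(x,y)=1,\label{eq:upper}\\
\|z_x-z_y\|&\ge L\big(1-\theta^{d(x,y)}-\eta\big)&&\text{for all }x,y.\label{eq:lower}
\end{align}

\medskip
\noindent\textbf{Proof of part (a).}
Let $G$ be admissible. Each linear functional appearing in (\ref{eq:norm}) has variance at most one under $G$. In particular $E\|G\|_2^2\le k$. Define a seminorm and a threshold by
\[
[u]=\big(k^{-1}E\langle u,G\rangle^2\big)^{1/2},\qquad\alpha=\sqrt{8\eta}.
\]
Suppose that $u_1,\dots,u_m$ satisfy $\|u_i\|_2\le2$, $[u_i]\ge\alpha$, and $|\langle u_i,u_j\rangle|\le4\eta$ for $i\ne j$. Their Gram matrix has norm at most $4+4\eta m$. Hence $8\eta m\le\sum_i[u_i]^2\le4+4\eta m$, that is,
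\begin{equation}\label{eq:count}
m\le1/\eta .
\end{equation}

Call a vertex $x$ \emph{heavy} if $[w_x]\ge\alpha$. Choose a maximal family of heavy vertices at mutual distances larger than $g/4$, and call them roots. By (\ref{eq:gram}) and (\ref{eq:count}), there are at most $1/\eta$ roots. Every heavy vertex lies within distance $g/4$ of a root.

Fix a root $o$. By the girth bound, the ball of radius $g/4$ about $o$ is a tree whose path distance agrees with $d$. For $x\neq o$ in this tree, let $x^-$ be the parent of $x$, and put
\[
e_x=w_x-\theta w_{x^-}.
\]
Let $x,y$ be distinct vertices of the tree other than $o$, named so that $y$ is not a descendant of $x$. For $y'\in\{y,y^-\}$ we have $d(x,y')=d(x^-,y')+1$, and therefore $|\langle e_x,w_{y'}\rangle|\le2\eta$ by (\ref{eq:gram}). It follows that $|\langle e_x,e_y\rangle|\le4\eta$. By (\ref{eq:count}), at most $1/\eta$ vertices of the tree satisfy $[e_x]\ge\alpha$. Mark these vertices, and also mark $o$.

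For any $x$ in the tree, let $x=x_0,x_1,\dots,x_j$ be the path towards $o$, stopped at its first marked vertex. Then
\[
[w_x-\theta^jw_{x_j}]=\Big[\sum_{i<j}\theta^ie_{x_i}\Big]\le g\alpha .
\]
Let $M$ be the set of vertices marked in at least one tree, so that $|M|\le\eta^{-1}(1+\eta^{-1})\le k$. We have shown that every $w_x$, $x\in\cG$, can be written as $w_x'+w_x''$, where $[w_x'']\le g\alpha$ and $w_x'$ is either zero or $\theta^jw_y$ for some $y\in M$, $j\ge0$. For a vertex that is not heavy, take $w_x'=0$. Consequently
\[
\|G\|\le\max\Big\{\|G\|_\infty,\ \frac Lk\max_{y\in M}|\langle z_y,G\rangle|\Big\}+\frac L{\sqrt k}\max_{x\in\cG}|\langle w_x'',G\rangle| .
\]
The first term is the largest absolute value of at most $2k$ centered Gaussian variables of variance at most one. The second involves $N$ variables of standard deviation at most $Lg\alpha$. Therefore, by (\ref{eq:params}),
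\[
E\|G\|\le\sqrt{2\log4k}+Lg\alpha\sqrt{2\log2N}\le\sqrt{2\log4k}+Cg^2k^{-1/6+1/8}=\sqrt{2\log k}+o(1).
\]
This proves (a).

\medskip
\noindent\textbf{Proof of part (b).}
Replace every edge of $\cG$ by an interval of length one. Let $(\X,d)$ be the resulting metric graph, and let $\mathfrak m$ be its normalized length measure. Let $u$ be Lipschitz on $\X$, with mean $b$ over the vertices. On an edge with endpoint $x$ we have $\int(u-b)^2\le2(u(x)-b)^2+2\int|u'|^2$. The squared increment of $u$ along an edge is at most $\int|u'|^2$. Averaging over edges and their endpoints, and using Lemma \ref{lem:graph}(ii), we get
\begin{equation}\label{eq:poinc}
\Var_{\mathfrak m}(u)\le\Lambda\int|u'|^2\,d\mathfrak m,\qquad\Lambda=2C_0g+2 .
\end{equation}
We use the following theorem of Bobkov and Ledoux, in which $|\nabla u|$ denotes the local Lipschitz constant and $\mathrm{Ent}(w)=\int w\log w-(\int w)\log\int w$.

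\begin{theorem}[{\cite[Theorem 3.1]{bl97}}]\label{thm:bl}
Suppose that a probability measure on a metric space satisfies the Poincar\'e inequality $\Var(u)\le\Lambda\int|\nabla u|^2$. Then every bounded $u$ with $|\nabla u|\le\Lambda^{-1/2}$ satisfies $\mathrm{Ent}(e^u)\le K\Lambda\int|\nabla u|^2e^u$, where $K$ is absolute.
\end{theorem}

Extend $x\mapsto z_x/2$ linearly along the edges to a map $f:\X\to\Y$. By (\ref{eq:upper}), $f$ is $1$-Lipschitz, and its image has diameter at most $L$. Put
\[
\sigma^2=\max\{2K\Lambda,\ L\sqrt\Lambda\}\le Cg^{3/2}.
\]
We show that the image $\nu_0$ of $\mathfrak m$ under $f$ satisfies $\mathrm T_2(\sigma^2)$, by the Hamilton--Jacobi argument of Bobkov, Gentil and Ledoux \cite{bgl01}.

For a bounded continuous $\varphi:\Y\to\R$ and $t>0$, let
\[
u_t(x)=\min_{y\in\X}\Big\{\varphi(f(y))+\frac{\|f(x)-f(y)\|^2}{2\sigma^2t}\Big\}.
\]
This function is locally Lipschitz in $(t,x)$, and $tu_t$ has Lipschitz constant at most $L/\sigma^2\le\Lambda^{-1/2}$. For almost every $(t,x)$, the point $x$ is interior to an edge and both partial derivatives exist. At such a point let $y$ be a minimizer and $\rho=\|f(x)-f(y)\|$. The function
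\[
(t',x')\mapsto\varphi(f(y))+\frac{(\rho+d(x,x'))^2}{2\sigma^2t'}
\]
dominates $u_{t'}(x')$, with equality at $(t,x)$. Hence $\partial_tu_t=-\rho^2/(2\sigma^2t^2)$ and $|u_t'|\le\rho/(\sigma^2t)$. Thus $\partial_tu_t\le-\frac{\sigma^2}2|u_t'|^2$ almost everywhere.

The function $\Psi(t)=t^{-1}\log\int e^{tu_t}d\mathfrak m$ is locally Lipschitz. By (\ref{eq:poinc}) and Theorem \ref{thm:bl}, for almost every $t$,
\[
t^2\Psi'(t)\int e^{tu_t}d\mathfrak m=\mathrm{Ent}(e^{tu_t})+t^2\int(\partial_tu_t)e^{tu_t}d\mathfrak m\le t^2\Big(K\Lambda-\frac{\sigma^2}2\Big)\int|u_t'|^2e^{tu_t}d\mathfrak m\le0 .
\]
Since $u_t\le\varphi\circ f$, letting $t\to0$ gives $\Psi(1)\le\int\varphi\,d\nu_0$. The function $\hat\varphi(a)=\inf_{a'\in\Y}\{\varphi(a')+\|a-a'\|^2/(2\sigma^2)\}$ satisfies $\hat\varphi\circ f\le u_1$. So $\log\int e^{\hat\varphi}d\nu_0\le\int\varphi\,d\nu_0$, and the variational formula for entropy yields
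\[
\int\hat\varphi\,d\mu-\int\varphi\,d\nu_0\le D(\mu\|\nu_0)\qquad\text{for all }\mu .
\]
By Kantorovich duality, the supremum of the left side over $\varphi$ is $W_2(\mu,\nu_0)^2/(2\sigma^2)$. Hence $\nu_0$ satisfies $\mathrm T_2(\sigma^2)$. Define $\nu$ to be the image of $\mathfrak m$ under $f/\sigma$. It satisfies (b).

\medskip
\noindent\textbf{Proof of part (c).}
Fix $a\in\R^k$ and let $B=\{x\in\X:\|f(x)-\sigma a\|\le L/8\}$. If two vertices $x,y$ are each within distance $1/2$ of $B$, then $\|z_x-z_y\|\le L/2+2<L(1-2\eta)$. By (\ref{eq:lower}), this forces $d(x,y)\le g/4$. So there are at most $2\cdot3^{g/4}$ such vertices. The points within distance $1/2$ of a given vertex have measure $1/N$, and therefore
\[
\mathfrak m(B)\le\frac{2\cdot3^{g/4}}{2^{8g}-1}\le e^{-g}.
\]
Thus every ball of radius $L/(8\sigma)$ has $\nu$-measure at most $e^{-g}$. For large $k$, (\ref{eq:params}) gives
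\[
\frac L{8\sigma}\ge\frac{c\,g^{1/4}}{\log k}\ge R\qquad\text{and}\qquad g\ge R^2 .
\]
This proves (c) and completes the proof of Theorem \ref{thm:main}. \hfill$\square$

\medskip
To place the theorem, we record a general upper bound. It is a quantitative form, in our notation, of the phenomenon found in \cite{rv02}, and its proof is standard.

\begin{prop}\label{prop:upper}
Every normed space $\Y$ of dimension $k$ satisfies $\kappa_1(\Y)\le Ck^{1/4}\gamma(\Y)^{1/2}$.
\end{prop}

\begin{proof}
Let $Y=f(X)-Ef(X)$ be as in the definition of $\kappa_1$. By the Bobkov--G\"otze theorem, $\langle\zeta,Y\rangle$ is sub-Gaussian with variance proxy $\|\zeta\|_*^2$, as in \cite[Proposition 1]{kxbs21}. So the Gaussian vector with the covariance of $Y$ is admissible. Let $|\zeta|_Y=(E\langle\zeta,Y\rangle^2)^{1/2}$. By Sudakov's inequality, the dual unit ball contains an $\varepsilon$-net $\mathcal N$ for $|\cdot|_Y$ with $\log|\mathcal N|\le C\gamma(\Y)^2/\varepsilon^2$. Hence
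\[
E\|Y\|\le E\max_{\zeta\in\mathcal N}\langle\zeta,Y\rangle+E\sup_{|\zeta|_Y\le\varepsilon}\langle\zeta,Y\rangle\le\frac{C\gamma(\Y)}\varepsilon+\varepsilon\sqrt k .
\]
It remains to optimize over $\varepsilon$.
\end{proof}

\begin{cor}\label{cor:phi}
Let $\Phi_p(t)$ be the supremum of $\kappa_p(\Y)$ over all finite-dimensional normed spaces with $\gamma(\Y)\le t$. For large $t$,
\[
e^{ct}\le\Phi_2(t)\le\Phi_1(t)\le e^{Ct^2}.
\]
\end{cor}

\begin{proof}
For the lower bound, apply Theorem \ref{thm:main} with $k=\lfloor e^{(t-1)^2/2}\rfloor$. For the upper bound, combine Proposition \ref{prop:upper} with $\gamma(\Y)\ge c\sqrt{\log2k}$.
\end{proof}

The gap is not confined to spaces of logarithmic Dvoretzky dimension. For fixed $k$ and $m\to\infty$, the spaces in the next statement have Euclidean subspaces of proportional dimension, which is the regime of \cite{rv02}.

\begin{cor}
Let $\Y$ and $R$ be as in Theorem \ref{thm:main}. For every $m\ge1$,
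\[
\gamma(\ell_2^m(\Y))\le C\sqrt{m\log k}\qquad\text{and}\qquad\kappa_2(\ell_2^m(\Y))\ge\tfrac12R\sqrt m .
\]
\end{cor}

\begin{proof}
Each block $G_i$ of an admissible vector in $\ell_2^m(\Y)$ is admissible in $\Y$. The Gaussian Poincar\'e inequality gives $E\|G_i\|^2\le\gamma(\Y)^2+1$, and the first bound follows. The measure $\nu^{\otimes m}$ satisfies $\mathrm T_2(1)$, and the second bound follows from (c) and Jensen's inequality.
\end{proof}

The same space separates two notions of type. The type $2$ constant $T(\Y)$ is the least $T$ such that $E\|\sum_j\xi_ja_j\|^2\le T^2\sum_j\|a_j\|^2$ for all $a_j\in\Y$, where the $\xi_j$ are independent random signs. If $\sum_j\|a_j\|^2=1$, the Gaussian sum with coefficients $a_j$ is admissible. Comparing signs with Gaussian variables therefore gives, for every normed space,
\begin{equation}\label{eq:type}
T(\Y)\le C\gamma(\Y).
\end{equation}
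Ball's Markov type $2$ constant $M(\Y)$ \cite{b92} is the least $M$ such that
\[
E\|f(X_n)-f(X_0)\|^2\le M^2n\,E\|f(X_1)-f(X_0)\|^2
\]
for all $n$, all finite stationary reversible chains and all $\Y$-valued $f$. A recent preprint \cite{oai26} shows that nontrivial Markov type forces superreflexivity. Together with James's nonreflexive space of type $2$ \cite{j78}, this separates the two notions. Our construction gives a separation with an explicit rate in the dimension, and does not use these results.

\begin{cor}
The space (\ref{eq:norm}) satisfies $T(\Y)\le C\sqrt{\log k}$ and $M(\Y)\ge R^2$.
\end{cor}

\begin{proof}
The first bound follows from (\ref{eq:type}). For the second, run the stationary simple random walk on $\cG$ for $n=g/4$ steps. At each step its distance from $X_0$ increases with probability at least $3/4$. So $Ed(X_0,X_n)\ge n/2$, and $d(X_0,X_n)\ge n/4$ with probability at least $1/3$. Since $\theta^{n/4}\le\eta^{1/4}$, (\ref{eq:lower}) gives $E\|z_{X_n}-z_{X_0}\|^2\ge L^2/12$. With (\ref{eq:upper}) we get $M(\Y)^2\ge L^2/(12g)\ge g/(12J^2)\ge R^4$ for large $k$.
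\end{proof}

Two questions are left open. We do not know the true order of $\log\Phi_p(t)$ between $t$ and $t^2$; in particular, we do not know whether $R$ can be replaced by a power of $k$. We also do not know whether a similar gap can occur under a logarithmic Sobolev inequality.

\section{Example}

Let $X=(X_0,\dots,X_{n-1})$ be a Markov chain on a finite set, with initial law $\pi_0$ and transition matrix $\mathrm P$. Assume that any two rows of $\mathrm P$ are within total variation distance $\varrho<1$. Let $\Y$ be the space of Theorem \ref{thm:main}, and let $f(X)\in\Y$ be a statistic that moves by at most $1/n$ in norm when one observation is changed. We ask how large $n$ must be to guarantee
\begin{equation}\label{eq:goal}
P(\|f(X)-Ef(X)\|>\epsilon)\le\delta,\qquad0<\delta\le1/2 .
\end{equation}

\medskip
\noindent\textbf{Approach 1: The transportation constant alone.}
By Marton's theorem \cite{m96}, the law of $X$ satisfies $\mathrm T_1(\sigma^2)$ for the Hamming distance, with $\sigma^2=n/(4(1-\varrho)^2)$. By (\ref{eq:tail}), the bound (\ref{eq:goal}) holds once
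\[
n\ge\frac{\big(\kappa_1(\Y)+\sqrt{2\log(1/\delta)}\big)^2}{4\epsilon^2(1-\varrho)^2}.
\]
Conversely, any bound that depends only on $\Y$ and $\sigma\|f\|_{\Lip}$ must also hold for the measure of Theorem \ref{thm:main} dilated by $\sigma/n$. By part (c), such a bound cannot certify (\ref{eq:goal}) unless $\epsilon>R\sigma/n$, that is, unless
\begin{equation}\label{eq:n1}
n>\frac{2^{\frac29\sqrt{\log_2k}}}{4\epsilon^2(1-\varrho)^2}.
\end{equation}

\medskip
\noindent\textbf{Approach 2: A representation by independent variables.}
We use the exponential clock coupling; see \cite{kt02,as19}. Let $U_0,\dots,U_{n-1}$ be independent arrays of independent standard exponential variables indexed by the states. The chain can be generated by
\[
X_0=\arg\min_j\frac{U_0(j)}{\pi_0(j)},\qquad X_t=\arg\min_j\frac{U_t(j)}{\mathrm P(X_{t-1},j)} .
\]
Two rows $p,q$ with $p_jq_j>0$ both select $j$ with probability
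\[
\Big(\sum_i\max\{p_i/p_j,\,q_i/q_j\}\Big)^{-1}\ge\frac{\min\{p_j,q_j\}}{\sum_i\max\{p_i,q_i\}} .
\]
So two trajectories driven by the same clocks merge at each step with probability at least $(1-\varrho)/(1+\varrho)$, and then stay together. If one array $U_t$ is resampled, the number of observations that change is dominated by a geometric variable with second moment at most $8/(1-\varrho)^2$.

The main theorem of \cite{ivv20} states that every $F:\{-1,1\}^n\to\Y$ satisfies
\[
E\|F(\xi)-F(-\xi)\|^2\le C\,T(\Y)^2\sum_tE\|F(\xi)-F(\xi^{(t)})\|^2,
\]
where $\xi$ is uniform and $\xi^{(t)}$ is $\xi$ with its $t$th sign reversed. Take two independent copies of all the clocks, let $\xi_t$ choose the copy used at time $t$, and let $F(\xi)$ be the resulting value of $f$. Averaging over the clocks, and using Jensen's inequality, (\ref{eq:type}) and Theorem \ref{thm:main}(a), we obtain
\[
E\|f(X)-Ef(X)\|^2\le\frac{C\log k}{n(1-\varrho)^2}.
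\]
Marton's inequality controls the fluctuations of the real function $\|f-Ef\|$ about its mean. Hence (\ref{eq:goal}) holds once
\begin{equation}\label{eq:n2}
n\ge\frac{C\,(\log k+\log(1/\delta))}{\epsilon^2(1-\varrho)^2}.
\end{equation}

\medskip
\noindent\textbf{Comparison of the sample sizes.}
For fixed $\delta$, the ratio of (\ref{eq:n1}) to (\ref{eq:n2}) grows faster than every power of $\log k$. No refinement of the covering or Gaussian randomization arguments in \cite{kxbs21} can remove this loss, because (\ref{eq:n1}) applies to every bound based on the transportation constant alone. For general norms, sharp vector-valued concentration requires further information about the data.

\end{document}
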